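# Static Power Control Reduces the Age of Information in Dense, Aggressive ALOHA Networks from Exponential to Root-Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information (AoI) in a Poisson bipolar network of density $\lambda$ with Rayleigh fading, Bernoulli updates, initially empty infinite buffers, and ALOHA with a given access probability $p$. Each transmitter is assigned a power that is constant in time. We let $\lambda\to\infty$ with $p\to p_*\in[0,1)$ and $G=\lambda p\gg\ln^{12}\lambda$, which includes every fixed $p\in(0,1)$. With equal powers, or with arbitrary powers and permanently backlogged interferers, the AoI is at least exponential in $G$. For the actual interacting queues, and with no mean-field approximation, we prove the following. *i*) With the best update frequency and unconstrained powers, the network average AoI under last-come-first-serve with preemption (LCFS-PR) is $\exp((1+o(1))\sqrt{G/\gamma})$, where $\gamma\in(0,\infty)$ is the value of a deterministic packing problem. *ii*) Under both LCFS-PR and first-come-first-serve (FCFS), the same constant determines the optimal exponent of every fixed quantile of the AoI across links, for any allowed power range that tends to infinity. *iii*) Independent random powers, drawn once with no knowledge of the topology, give all but a vanishing fraction of the links an AoI of $\exp(O(\sqrt G))$.

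## I. Introduction

The age of information records how old the newest update held by a receiver is [2]. Yang, Xu, Wang, Feng and Quek [1] analyzed it in a Poisson network whose buffered transmitters share a channel by ALOHA, all at the same power. They closed by asking how far power control could lower it. This paper answers that question for static powers, in dense networks whose access probability is well above the optimal order $1/\lambda$.

### A. Background and Motivation

The service rate of each link depends on which other buffers are nonempty. One way to handle this coupling is to bound the network by a dominant system, in which the interferers always have packets [3], [4]. Another is to decouple the queues by a mean-field approximation [1], [5], [6].

Existing work on power control suggests modest gains in large networks. For Poisson networks it has mostly been studied with backlogged transmitters [7], [8]. For centralized scheduling of links of equal length, uniform power is optimal up to a constant factor [9]. At a single receiver, on the other hand, several power levels have long been known to help ALOHA through capture [10], [11].

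Queues add a mechanism that backlogged models lack. A strong link empties its buffer even when its weaker neighbors are congested. It then falls silent, and the next strongest link can do the same. Static powers therefore act as priorities. In an infinite network these priorities are costly, because a stronger link disturbs a larger area. To our knowledge, the resulting trade-off has not been determined before.

### B. Approach and Summary of Results

Measure power on a logarithmic scale on which one unit multiplies the disturbed area by $e$. An AoI of order $e^L$ requires an update frequency of order at least $e^{-L}$, and this creates two obstacles. Links of similar power jam one another permanently if more than order $L/p$ of them share a unit area. Weak links are drowned by the fresh traffic of strong ones if the powers span more than about $L$ units. Together these force $\lambda p=O(L^2)$. The main work is to show that there is no other obstacle, even in the leading constant.

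Under the scaling stated in the abstract, our contributions are as follows.

- We give a deterministic condition on locations and powers under which infinitely many interacting queues have small mean backlog at all times (Theorem 1).
- We find the optimal exponent of each AoI quantile as a function of a diverging power range, under both disciplines (Theorem 2). For unconstrained powers we find that of the network average under LCFS-PR (Theorem 3).
- We show that independent random powers attain the optimal order of the exponent for the typical link (Corollary 1), and that the gain disappears in the dominant system.

The constant $\gamma$ is characterized and bounded, but we have no closed form for it. The full gain needs a power ratio exponential in $\sqrt G$. If $p$ may be tuned to order $1/\lambda$, the optimal AoI under LCFS-PR is of order $\lambda$ with or without power control (Section III-D).

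Two of our tools have earlier sources. Removing saturated queues one at a time is familiar from finite ALOHA systems [12], [13], and the resulting order is a weighted smallest-last order [14]. Starting a monotone system empty goes back to Loynes [15], and was combined with moment identities for infinite networks in [16], [17].

Section II describes the model, Section III contains the analysis, and Section IV concludes. The longer proofs are in the Appendix.

**Table I. Notation summary**

| Notation | Definition |
|---|---|
| $\lambda$; $p$; $G$ | Density; access probability; $\lambda p$ |
| $\xi$; $\theta$; $r$ | Update frequency; SINR threshold; link distance |
| $\alpha$; $\delta$ | Path loss exponent; $2/\alpha$ |
| $P_i$; $s_i$; $S$ | Power of link $i$; its level; allowed range of levels |
| $Q_i$; $\zeta_i$ | Queue length; indicator of $Q_i>0$ |
| $A_i$; $\gamma$ | Average AoI of link $i$; packing constant |

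## II. System Model

The model is that of [1], except that powers may differ between links.

### A. Network Structure

The transmitters $X_i$ form a Poisson point process of density $\lambda$ in the plane. The receiver of link $i$ is $y_i=X_i+r(\cos\phi_i,\sin\phi_i)$, with independent uniform angles $\phi_i$. A link is said to lie where its transmitter lies.

Buffers are infinite and initially empty. At the start of each slot $t\ge1$, each link independently receives a packet with probability $\xi$. Each nonempty link then transmits independently with probability $p$. The packet of link $i$ is delivered and removed if

$$\frac{P_iH_{ii}r^{-\alpha}}{\sigma^2+\sum_{j\ne i,\ j\text{ transmits}}P_jH_{ji}\|X_j-y_i\|^{-\alpha}}>\theta. \tag{1}$$

Here $\alpha>2$, and the gains $H_{ji}$ are unit exponentials, independent over pairs and slots. FCFS sends the oldest stored packet and LCFS-PR sends the newest. No packet is discarded.

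A *power policy* assigns constants $P_i\ge0$ so that the marked point process $\Phi$ of links and powers is stationary. It may use the whole topology and extra randomness, but it is independent of the arrivals, access decisions and fading. For a fixed reference power $P_{\rm tx}$, the *level* of a link with $P_i>0$ is

$$s_i=\delta\ln(P_i/P_{\rm tx}),\qquad \delta=2/\alpha .$$

A policy has *range* $S\in[0,\infty]$ if any two such levels differ by at most $S$.

The parameters $\alpha,\theta,r,\sigma^2,P_{\rm tx}$ are fixed. Unless stated otherwise,

$$\lambda\to\infty,\qquad p\to p_*\in[0,1),\qquad G/\ln^{12}\lambda\to\infty,\quad\text{where }G=\lambda p. \tag{2}$$

Positive constants $c,C$ may change from line to line and never depend on $\lambda$.

### B. Age of Information

Let $A_i(t)$ be $t$ minus the generation slot of the newest packet delivered on link $i$ before slot $t$, or $t$ if there is none. Put

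$$A_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[A_i(t)\mid\Phi].$$

Let $\mathbb P^0$ be the Palm distribution [18], with typical link $0$. We use two metrics.

- $A^*_{\rm L}$ is the infimum of the network average $\mathbb E^0[A_0]$ under LCFS-PR, over all $\xi$ and all power policies.
- For a given discipline and $\varepsilon\in(0,1)$, $A^*_\varepsilon(S)$ is the infimum of those $a$ for which $\mathbb P^0(A_0\le a)\ge1-\varepsilon$ holds for some $\xi$ and some policy of range $S$.

Under FCFS the network average is always infinite (Section III-D), so only the second metric is informative.

### C. Spatially Interacting Queues

Statements about the dynamics are conditional on $\Phi$. Let $\chi_i(t)$ indicate an arrival in slot $t$, let $Q_i(t)$ be the queue length just after the arrivals, and let $\zeta_i=\mathbf 1\{Q_i>0\}$.

Toss an access coin for every link, whether or not it is empty. Let $O_i(t)$ indicate an *opportunity*: the coin of $i$ permits transmission and (1) holds. Let $Z_i$ count the slots since the last opportunity. Starting from $Q(0)=Z(0)=0$,

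$$Q_i(t+1)=(Q_i(t)-O_i(t))^++\chi_i(t+1),\qquad Z_i(t+1)=(Z_i(t)+1)(1-O_i(t)). \tag{3}$$

For triples $z=(x,\phi,s)$ and $z'=(x',\phi',s')$, put $y=x+r(\cos\phi,\sin\phi)$ and

$$k(z,z')=\Big(1+\frac{e^{\alpha(s-s')/2}\|x'-y\|^\alpha}{\theta r^\alpha}\Big)^{-1}.$$

Write $k_{ij}$ for its value at the triples of links $i$ and $j$, with $k_{ij}=0$ if $P_j=0$. Set $g_{ij}=-\ln(1-pk_{ij})$ and $\nu_i=\theta r^\alpha\sigma^2/P_i$. Sums of $g_{ij}$ or $k_{ij}$ over $j$ always omit $j=i$. Averaging over the fading and coins of one slot gives the exact formula

$$\mu_i:=\mathbb P(O_i(t)=1\mid Q(t),Z(t))=p\exp\Big(-\nu_i-\sum_jg_{ij}\zeta_j(t)\Big). \tag{4}$$

Since $p_*<1$,

$$pk_{ij}\le g_{ij}\le e^{g_{ij}}-1\le Cp\min\{1,e^{\alpha(s_j-s_i)/2}\|X_j-y_i\|^{-\alpha}\}. \tag{5}$$

## III. Analysis

We first relate the AoI to the queues. We then derive necessary conditions for a small AoI, followed by a matching sufficient condition.

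### A. Preliminaries

**Lemma 1.** *For every nondecreasing function $F$ of finitely many coordinates, $\mathbb EF(Q(t),Z(t))$ is nondecreasing in $t$.*

*Proof.* For fixed coins and fading, $O_i$ does not depend on $Q_i$ and is nonincreasing in the other queues. Hence (3) applies i.i.d. order-preserving maps. Apply the same $t$ maps to the state at time $1$ and to the smaller state at time $0$. ∎

**Lemma 2.** *For every link $i$:*

*(a) If $A_i\le a$, the lower limit of its expected number of deliveries per slot, averaged over time, is at least $1/(2a)$.*

*(b) Under either discipline, $\mathbb EA_i(t)\le C(1+\mathbb EQ_i(t))/\xi$.*

*(c) Under LCFS-PR, $\mathbb EA_i(t)\le2\mathbb EZ_i(t)+C/\xi$.*

*Proof.* See Appendix A. ∎

We also use an elementary consequence of $\alpha>2$. If each square of a grid of side $\ell$ contains at most $N$ points $X_l$, then for all $x$ and $\rho>0$,

$$\sum_l\min\{1,\rho^\alpha\|X_l-x\|^{-\alpha}\}\le CN(1+\rho^2/\ell^2). \tag{6}$$

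### B. The Packing Constant

Let $f=-p_*^{-1}\ln(1-p_*k)$, with $f=k$ if $p_*=0$. Uniformly over pairs of links, $g_{ij}=(1+o(1))\,p\,f(z_i,z_j)$.

A *packing* is a finite sequence of triples $z_1,\dots,z_N$, called atoms, with masses $m_a>0$ such that

$$\sum_{b\le a}m_bf(z_a,z_b)\le1\qquad\text{for every }a.$$

This property is preserved by deleting atoms, by rigid motions of the plane, and by a common shift of the levels. Let $M(\ell,h)$ be the supremum of the total mass of packings with positions in $[0,\ell]^2$ and levels in $[0,h]$. Define

$$\gamma=\inf_{\ell,h>0}\frac{M(\ell,h)}{\ell^2h},\qquad c_*=\int_{\mathbb R^2}f\big((0,0,0),(x',0,0)\big)\,dx'.$$

By Campbell's formula, $c_*G$ is asymptotically the mean interference exponent $\sum_jg_{0j}$ of the dominant system with equal powers.

**Lemma 3.** *We have $1/c_*\le\gamma\le M(1,1)<\infty$.*

*Proof.* On a bounded box $f$ is bounded below by a positive constant, so the last constraint of a packing bounds its total mass.

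For the lower bound, $\int f(z,z')\,dx'=c_*e^{s'-s}$, and the integral of this over $s'\le s$ is $c_*$. Place equal masses on a fine grid in position and level, with a mass density below $1/c_*$, and order them by increasing level. By uniform continuity of $f$ on the box, they form a packing once the grid is fine enough. ∎

Call link $i$ *$L$-good* if $A_i\le e^L/2$. The next lemma makes the two obstacles precise.

**Lemma 4.** *Under either discipline, for any $\xi$ and any powers:*

*(a) Every finite nonempty set $\mathcal J$ of $L$-good links has a member $i$ with $\sum_{j\in\mathcal J}g_{ij}\le L$.*

*(b) Every $L$-good link $i$ has $\sum_jk_{ij}\le Le^L/p$.*

*Proof.* See Appendix B. ∎

### C. Stable Region and AoI

Fix $\eta\in(0,1)$ and $C_0\ge0$. An *$(L,W)$-ladder* is a set $\mathcal L$ of links with positive powers, together with *priorities* $u_i\in[0,L\ln^4\lambda]$, that satisfies four conditions.

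- **(L1)** The priorities take at most $\lambda^2$ values, and $|u_i-s_i|\le C_0$. Each square of a unit grid holds at most $\lambda^2$ links of $\mathcal L$.
- **(L2)** Each square of some grid of side at least $e^{L\ln^4\lambda}$ holds at most $\lambda^2$ links of $\mathcal L$ with priority above $L$.
- **(L3)** For $i\in\mathcal L$, $\ \sum_{j\in\mathcal L:\,u_j\le u_i}g_{ij}\le L$.
- **(L4)** For $i\in\mathcal L$, $\ \nu_i+\sum_{j\notin\mathcal L}g_{ij}+\sum_{j\in\mathcal L:\,u_j<u_i-\eta L}g_{ij}\le W$.

**Theorem 1.** *Let $\lambda$ be sufficiently large, $L\ge\ln^6\lambda$ and $W\ge0$. Suppose that $\Phi$ contains an $(L,W)$-ladder $\mathcal L$, and let $\xi=e^{-(1+10\eta)L-W}$. Then for all $t$,*

$$\mathbb EQ_i(t)\le e^{-8\eta L}\qquad(i\in\mathcal L). \tag{7}$$

*Hence $A_i\le C/\xi$ on $\mathcal L$ under either discipline. Moreover, every link $i\notin\mathcal L$ with $0<P_i\le P_{\rm tx}$ satisfies*

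$$\mathbb EZ_i(t)\le\frac1\xi+\frac2p\exp\Big(\nu_i+e^{-s_i}+\sum_{j\notin\mathcal L}g_{ij}\Big). \tag{8}$$

*Proof.* See Appendix C. ∎

**Remark 1.** A link may be slowed by a factor $e^L$ by the links below it, and may be exposed to about $e^L$ links above it. Treating all weaker links as backlogged multiplies these factors and requires $\xi$ of order $e^{-2L}$. Theorem 1 shows that the factor $e^L$ is paid only once. This is what makes the following results sharp.

For $\varepsilon\in[0,1)$ put

$$L_\varepsilon=\max\Big\{\sqrt{\frac{(1-\varepsilon)G}{\gamma}},\ \frac{(1-\varepsilon)G}{\gamma S}\Big\},\quad\text{so that}\quad\gamma L_\varepsilon\min\{L_\varepsilon,S\}=(1-\varepsilon)G. \tag{9}$$

**Theorem 2.** *Assume (2), fix $\varepsilon\in(0,1)$, and let $S=S(\lambda)\to\infty$, where $S=\infty$ is allowed. Under both FCFS and LCFS-PR,*

$$\ln A^*_\varepsilon(S)=(1+o(1))\,L_\varepsilon .$$

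*Proof.* See Appendix D for the lower bound and Appendix E for the upper bound. ∎

Thus the exponent is inversely proportional to the power range in decibels until that range reaches order $\sqrt G$. A larger range brings no further first-order gain.

The network average is more delicate than a quantile, because rare congested links can dominate it. It nevertheless has the same exponent as the high quantiles.

**Theorem 3.** *Assume (2). With unconstrained static powers, the optimal network average AoI under LCFS-PR satisfies*

$$\ln A^*_{\rm L}=(1+o(1))\sqrt{G/\gamma}.$$

*In particular, $\ln A^*_{\rm L}\le(1+o(1))\sqrt{c_*G}$.*

*Proof.* See Appendix F. ∎

### D. Special Case Study

Let $k_0>0$ be the infimum of $k_{ij}$ over pairs of links in a common unit square with $s_j\ge s_i-1$.

*1) Dominant system.* Suppose that all interferers are always backlogged. By (4) and Lemma 2(a), an $L$-good link has $\sum_jg_{ij}\le L$. Applied to the weakest $L$-good link of a unit square, this shows that the square holds at most $1+L/(pk_0)$ such links. A fraction $1-\varepsilon$ of good links therefore requires

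$$L\ge(1-\varepsilon-o(1))\,k_0G,$$

whatever the powers are. The square-root exponent depends on buffers becoming empty.

*2) Equal powers and bounded range.* By Lemma 4(a), a unit square holds at most $1+L/(pk_0)$ good links with levels in a given unit interval. For fixed $S$ this gives

$$\ln A^*_\varepsilon(S)\ge(1-\varepsilon-o(1))\,k_0G/(1+S).$$

The case $S=0$ contains the model of [1]. Its AoI is thus at least exponential in $G$ for every update frequency.

*3) Independent random powers.* The optimal order of the exponent needs no knowledge of the topology.

**Corollary 1.** *Assume (2). Let every link draw its level independently and uniformly from $\{1,\dots,\lceil\sqrt G\rceil\}$. There are a constant $C$ and a deterministic update frequency such that, under both disciplines,*

$$\mathbb P^0\big(A_0\le e^{C\sqrt G}\big)\to1 .$$

*Proof.* See Appendix G. ∎

*4) Tuned access and the FCFS average.* Here we drop (2). Among the links that transmit from a unit square, the $m$-th strongest succeeds with probability at most $(1-k_0)^{m-1}$. The square therefore delivers at most $1/k_0$ packets per slot on average.

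By Lemma 2(a), it follows that $A^*_\varepsilon(S)\ge(1-\varepsilon)k_0\lambda/2$ for every $p$. Under LCFS-PR, this order is attained by equal powers with $\xi=1$ and $p=1/\lambda$, since then $\mathbb E^0A_0=\mathbb E^0[1/\mu_0]=O(\lambda)$.

The same bound shows that a square with more than $1/(k_0\xi)$ links has a linearly growing mean backlog. Such squares have positive probability, and $A_i(t)\ge Q_i(t)-1$ under FCFS. The FCFS network average is therefore infinite under every power policy.

## IV. Conclusion

In a dense Poisson network with aggressive ALOHA access, in the sense of (2), static power control lowers the exponent of the AoI from order at least $\lambda p$ to order $\sqrt{\lambda p}$. No static policy does better. The leading constant is the value of a packing problem in position, orientation and power, and the same constant governs the trade-off with a diverging power range.

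It remains open to evaluate $\gamma$, to find the best constant for policies that ignore the topology, and to treat $p=1$ and more slowly growing $\lambda p$.

## Appendix

### A. Proof of Lemma 2

(a) Let $N$ be the number of deliveries before slot $T$. The times $1,\dots,T$ split into at most $N+1$ runs, on each of which the age starts at $1$ or more and grows by one per slot. Hence $\sum_{t\le T}A_i(t)\ge T^2/(2(N+1))$. Take expectations and use Jensen's inequality.

(b) Extend the arrival sequence fictitiously to slots $\le0$. Let $t-\tau_n$ be the slot of the $n$-th most recent arrival up to $t$, and set $\tau_0=0$. Then $\tau_1+1$ and the gaps $\tau_n-\tau_{n-1}$, $n\ge2$, are independent geometric variables of mean $1/\xi$.

One of the $Q_i(t)+1$ most recent arrivals is delivered or fictitious. Thus

$$A_i(t)\le\tau_{Q_i(t)+1}\le\frac{2(Q_i(t)+1)}{\xi}+\sum_{n\ge1}\Big(\tau_n-\frac{2n}\xi\Big)^+.$$

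By Chernoff's bound, the last sum has mean at most $C/\xi$.

(c) If there has been no opportunity, then $A_i(t)\le t=Z_i(t)$. Otherwise let $n$ be the least index with $\tau_n>Z_i(t)$. This arrival was the newest one at the last opportunity, so it is delivered or fictitious. Therefore

$$A_i(t)\le\tau_n\le2Z_i(t)+\sum_{m\ge1}(\tau_m-2\tau_{m-1})^+ .$$

The first summand has mean at most $1/\xi$. For $m\ge2$ the mean is $\xi^{-1}\mathbb E(1-\xi)^{\tau_{m-1}}\le\xi^{-1}2^{2-m}$. ∎

### B. Proof of Lemma 4

By Lemma 2(a), an $L$-good link has throughput at least $e^{-L}$. If such a link exists, then $\xi\ge e^{-L}$.

(a) Suppose that all the sums exceed $L$. By (4), there is $\mu<e^{-L}\le\xi$ such that $\mu_i\le\mu$ for all $i\in\mathcal J$ whenever all queues of $\mathcal J$ are nonempty. Choose $w\in(0,1)$ with

$$(1-\xi+\xi w)(1-\mu+\mu/w)\le1.$$

Until some queue of $\mathcal J$ is empty, each $w^{Q_i(t)}$ is a supermartingale. If all these queues start with at least $n$ packets, the probability that one of them is ever empty is at most $|\mathcal J|w^n$. Fix $n$ so that this is at most $1/2$.

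From any state, $n$ consecutive steps with an arrival and no transmission at every link of $\mathcal J$ have probability at least $(\xi(1-p))^{n|\mathcal J|}$. So the event that all queues of $\mathcal J$ are eventually nonempty forever has conditional probability bounded away from zero, given any past. By Lévy's zero-one law it has probability one. The throughput of every link of $\mathcal J$ is then at most $\mu<e^{-L}$, a contradiction.

(b) We have $\zeta_j(t)\ge\chi_j(t)$, and arrivals are independent. By (4),

$$\mathbb P(O_i(t)=1)\le\prod_j(1-\xi pk_{ij})\le\exp\Big(-\xi p\sum_jk_{ij}\Big).$$

Hence $\xi p\sum_jk_{ij}\le L$, and the claim follows from $\xi\ge e^{-L}$. ∎

### C. Proof of Theorem 1

Fix $t$. Unprimed variables refer to time $t$ and primed ones to time $t+1$. All $Q_i$ and $Z_i$ are at most $t$, so the suprema below are finite.

*Step 1: weights.* Put

$$\omega(u)=\exp\big(-\min\{u,L\}-\eta u/\ln^4\lambda\big).$$

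On the range of priorities, $\omega$ is decreasing, and

$$e^{-(1+\eta)L}\le\omega\le1,\qquad\omega(v)\le e^{2\eta L}\omega(u)\quad\text{if }v\ge u-\eta L. \tag{10}$$

For any point $x$, priority $v$ and real $u\le v$,

$$\sum_{l\in\mathcal L:\,u_l=v}\min\{1,e^{\alpha(v-u)/2}\|X_l-x\|^{-\alpha}\}\le C\lambda^2e^{\min\{v,L\}-\min\{u,L\}}. \tag{11}$$

This follows from (6), using (L1) if $v\le L$ and (L2) if $v>L$.

Partition the plane into blocks of side $R=\lceil e^{\eta L}\rceil$. For a block $B$ with center $x_B$, let $B^+$ be the union of $B$ and its eight neighbors. A *node* is a pair $\beta=(B,u)$, where $u$ is a priority value. Let $\mathcal N_\beta$ be the set of ladder links in $B^+$ with priority at least $u-\eta L$. Then $|\mathcal N_\beta|\le n:=e^{3\eta L}$.

Let $j$ be a ladder link in $B$ with priority $u$, and let $l$ be a ladder link outside $B^+$. Then $\|X_l-y_j\|\ge\|X_l-x_B\|/2$, so (5) gives

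$$g_{jl}\le\bar g_{\beta l}:=C\min\{1,e^{\alpha(u_l-u)/2}\|X_l-x_B\|^{-\alpha}\}.$$

Set $\Delta=(1-\delta)\eta L$. The sum of $\bar g_{\beta l}$ over ladder links outside $B^+$ with $u_l\le u+\Delta$ is at most

$$C\lambda^2e^{\alpha\Delta/2}R^{2-\alpha}\le C\lambda^2e^{-(\alpha-2)\eta L/2}\le1. \tag{12}$$

For the higher priorities, (11) and $L\ge\ln^6\lambda$ give

$$\sum_{l\in\mathcal L:\,u_l>u+\Delta}\bar g_{\beta l}\,\omega(u_l)\le C\lambda^4e^{-\eta\Delta/\ln^4\lambda}\omega(u)\le\lambda^{-7}\omega(u). \tag{13}$$

Write $F_\beta=\sum_{l\in\mathcal L:\,u_l>u+\Delta}\bar g_{\beta l}\zeta_l$.

*Step 2: a nonempty link has a witness nearby.* Let $V_\beta$ be the total backlog of $\mathcal N_\beta$. Let $D_\beta$ be its number of departures in slot $t$, and $N_\beta$ its number of arrivals in slot $t+1$. Define a convex increasing function on the nonnegative integers, and its mean decrease due to departures, by

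$$\psi(v)=\mathbf 1\{v\ge1\}+e^L(v-1)^+,\qquad d_\beta=\mathbb E[\psi(V_\beta)-\psi(V_\beta-D_\beta)\mid Q,Z].$$

Suppose that a ladder link $i$ is nonempty. If its block or a neighboring block holds a nonempty ladder link of strictly higher priority, move to that link and repeat. After at most $\lambda^2$ moves we stop at a link $j$, with block $B$ and priority $u\ge u_i$. Let $\beta=(B,u)$, and suppose that $F_\beta\le1$.

By (L4) and (12), the noise and the links outside $\mathcal N_\beta$ contribute at most $W+2$ to the exponent in (4) for $j$. There are two cases.

- If $V_\beta=1$, no other link of $\mathcal N_\beta$ is nonempty. Then $\mu_j\ge pe^{-W-2}$, and a departure lowers $\psi$ by $1$.
- If $V_\beta\ge2$, the nonempty links of $\mathcal N_\beta$ have priority at most $u$. By (L3), $\mu_j\ge pe^{-W-2-L}$, and a departure lowers $\psi$ by at least $e^L$.

In both cases $d_\beta\ge pe^{-W-2}$. We have proved the pointwise inequality

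$$\zeta_i\le\sum_\beta\big(p^{-1}e^{W+2}d_\beta+F_\beta\big), \tag{14}$$

where the sum runs over a deterministic set of at most $5\lambda^6$ nodes, all of priority at least $u_i$.

For a bounded nonnegative function $Y$ of the state, define

$$\|Y\|_\zeta=\sup_{i\in\mathcal L}\frac{\mathbb E[Y\zeta_i]}{\omega(u_i)},\qquad\|Y\|_d=\sup_{\beta=(B,u)}\frac{\mathbb E[Yd_\beta]}{\omega(u)}.$$

Multiply (14) by $Y$, take expectations, and use (13) and $p\ge1/\lambda$. This gives

$$\|Y\|_\zeta\le5\lambda^7e^{W+2}\|Y\|_d+5\lambda^{-1}\|Y\|_\zeta,$$

and therefore

$$\|Y\|_\zeta\le\lambda^8e^W\|Y\|_d. \tag{15}$$

*Step 3: weighted flow balance.* Let $Y$ be either $Q_i$ or $Z_i$. Then $Y'\le Y+J$, with $J=\chi_i(t+1)$ in the first case and $J=1$ in the second. Omitting the index $\beta$, convexity gives

$$\psi(V')\le\psi(V-D)+\psi(V+N)-\psi(V).$$

Also $Y'\psi(V')\le Y\psi(V')+J\psi(V+N)$. By Lemma 1, $\mathbb E[Y'\psi(V')]\ge\mathbb E[Y\psi(V)]$. Combining these three facts,

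$$\mathbb E[Yd_\beta]\le\mathbb E\big[Y(\psi(V+N)-\psi(V))\big]+\mathbb E[J\psi(V+N)]. \tag{16}$$

The variable $N$ is independent of the state. If $V\ge1$, the conditional mean of $\psi(V+N)-\psi(V)$ is at most $e^Ln\xi$. If $V=0$, it is at most $n\xi+e^L(n\xi)^2\le2n\xi$. Furthermore, by (10),

$$\mathbb E[Y\mathbf 1\{V\ge1\}]\le\sum_{l\in\mathcal N_\beta}\mathbb E[Y\zeta_l]\le e^{5\eta L}\omega(u)\|Y\|_\zeta .$$

Put $\Gamma=\sup_{\beta=(B,u)}\mathbb E[J\psi(V_\beta+N_\beta)]/\omega(u)$. Inserting these estimates and the value of $\xi$ in (16), we obtain

$$e^W\|Y\|_d\le2e^{-6\eta L}\mathbb EY+e^{-2\eta L}\|Y\|_\zeta+e^W\Gamma.$$

Since $\lambda^8e^{-2\eta L}\le1/2$, inequality (15) yields

$$\|Y\|_\zeta\le2\lambda^8\big(2e^{-6\eta L}\mathbb EY+e^W\Gamma\big). \tag{17}$$

*Step 4: proof of (7).* Let $\bar Q=\sup_{i\in\mathcal L}\mathbb EQ_i/\omega(u_i)$. By (10), $\mathbb EV_\beta\le e^{5\eta L}\omega(u)\bar Q$.

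Take $Y=Q_i$ with $i\in\mathcal L$. From $\psi(v+1)=1+e^Lv$ we get

$$\mathbb E[J\psi(V+N)]\le\xi\big(1+e^L(\mathbb EV+n\xi)\big)\le2\xi+\xi e^L\mathbb EV .$$

Hence $e^W\Gamma\le2e^{-9\eta L}+e^{-5\eta L}\bar Q$. Because $Q_i\zeta_i=Q_i$, we have $\mathbb EQ_i/\omega(u_i)\le\|Q_i\|_\zeta$. Also $\mathbb EQ_i\le\bar Q$. Taking the supremum over $i$ in (17),

$$\bar Q\le2\lambda^8\big(2e^{-6\eta L}\bar Q+e^{-5\eta L}\bar Q+2e^{-9\eta L}\big).$$

Thus $\bar Q\le e^{-8\eta L}$, which proves (7). The bound on $A_i$ follows from Lemma 2(b).

*Step 5: proof of (8).* Take $Y=Z_i$ and $J=1$. Since $\psi(v)\le e^Lv$, Step 4 gives

$$\Gamma\le e^L\big(e^{5\eta L}\bar Q+n\xi e^{(1+\eta)L}\big)\le e^L.$$

Let $I=\sum_{l\in\mathcal L}g_{il}\zeta_l$. As $s_i\le0$, estimates (5) and (11) give $\sum_{l\in\mathcal L}g_{il}\omega(u_l)\le C\lambda^4e^{-s_i}$. By (17),

$$\mathbb E[Z_i\mathbf 1\{I>e^{-s_i}\}]\le e^{s_i}\mathbb E[Z_iI]\le C\lambda^4\|Z_i\|_\zeta\le\tfrac12\mathbb EZ_i+\frac1{2\xi}.$$

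On the other hand, $Z_i'\le Z_i+1-Z_iO_i$, so Lemma 1 gives $\mathbb E[Z_i\mu_i]\le1$. By (4),

$$\mathbb E[Z_i\mathbf 1\{I\le e^{-s_i}\}]\le p^{-1}\exp\Big(\nu_i+e^{-s_i}+\sum_{j\notin\mathcal L}g_{ij}\Big).$$

Adding the last two displays proves (8). ∎

### D. Proof of the Lower Bound in Theorem 2

Fix a small $\eta>0$, put $L=(1-\eta)L_\varepsilon$, and write "good" for $L$-good. Choose $\ell,h$ with $M(\ell,h)\le(1+\eta/4)\gamma\ell^2h$. Divide the plane into boxes of side $\ell$.

Consider the good links in one box whose levels lie in an interval of length $h$. Remove them one at a time using Lemma 4(a), and list them in reverse order of removal. Each then receives a total of at most $L$ from its predecessors. With equal masses $(1-o(1))p/L$ they form a packing, so their number is at most $(1+o(1))M(\ell,h)L/p$.

Call a box *rich* if it holds at least $(1-\eta/4)(1-\varepsilon)\lambda\ell^2$ good links. Let $\Sigma$ be the difference between the highest and lowest levels of good links in a rich box. The preceding count and (9) give

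$$\Sigma+h\ge\frac{1-\eta/4-o(1)}{(1+\eta/4)(1-\eta)}\min\{L_\varepsilon,S\}.$$

The fraction has a limit greater than one, so $\Sigma>\min\{L_\varepsilon,S\}$ for large $\lambda$. Since $\Sigma\le S$, every rich box has $\Sigma>L_\varepsilon$.

Take a square made of $\lceil e^{L_\varepsilon/2}\rceil^2$ boxes. If it contains rich boxes, let $i$ be the weakest good link in any of them. Each rich box holds a link $j$ with $s_j>s_i+L_\varepsilon$ and $\|X_j-y_i\|\le Ce^{L_\varepsilon/2}$, and hence with $k_{ij}\ge c$. By Lemma 4(b), the fraction of rich boxes in the square is at most $CLe^{-\eta L_\varepsilon}/p$. This deterministic bound tends to zero.

The number of links in a box has second moment $O(\lambda^2)$. By the Cauchy–Schwarz inequality, rich boxes therefore hold a vanishing share of the expected number of links in the square. Stationarity gives

$$\mathbb P^0(0\text{ is good})\le(1-\eta/4)(1-\varepsilon)+o(1)<1-\varepsilon,$$

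uniformly over $\xi$ and the policy. Thus $A^*_\varepsilon(S)\ge e^L/2$ for large $\lambda$. Let $\eta\to0$. ∎

### E. Proof of the Upper Bound in Theorem 2

A good packing may be very uneven in position and orientation, whereas the links are nearly uniform. We first stack randomly moved copies of a packing to even it out.

**Lemma 5.** *For each small $\eta>0$ there are integers $h,\ell,N_0$ and $q\ge\eta^{-2}$ with the following property. Divide $\mathbb R^2\times[0,2\pi)$ into cells of size $q^{-1}\times q^{-1}\times2\pi q^{-1}$. For all large $n$ there is a family of bins, $\ell$-periodic in position. Each bin $b$ has a cell, a mass $m_b$, and a level and priority $s_b,u_b\in[0,nh]$ with $|s_b-u_b|\le h$. Moreover:*

*(i) There are at most $N_0n$ priority values. Each cell has at most $N_0n$ bins, of total mass at least $(1-\eta)\gamma nh/q^3$.*

*(ii) The bins over a unit grid square with levels in a unit interval have total mass at most $2M(1,1)$.*

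*(iii) Let $\bar f(b,b')$ be the supremum of $f$ over the two cells at levels $s_b,s_{b'}$. For every $b$,*

$$\sum_{b':\,u_{b'}\le u_b,\ s_{b'}\ge s_b-3\ln q}m_{b'}\bar f(b,b')\le1+\eta .$$

*Proof.* Put $\kappa=\eta/10$. Choose large integers $h,\ell,\ell',q$, in that order.

Take a packing with positions in $[0,\ell']^2$, levels in $[0,h]$, and mass at least $(1-\kappa)\gamma\ell'^2h$. Let $N_0$ be its number of atoms. Delete the atoms of level below $\sqrt h$, whose mass is at most $M(1,1)\ell'^2(\sqrt h+1)$. Then proceed as follows.

1. Repeat the packing in the plane with period $\ell'+2\ell$. Apply a uniform translation modulo that period, and then a uniform rotation.
2. Keep the atoms with positions in $[\sqrt\ell,\ell-\sqrt\ell]^2$. They come from a single copy, so they form a packing.
3. Repeat these atoms with period $\ell$, and apply a uniform translation modulo $\ell$.

Call the result a *layer*. Its mean mass measure has the form $dx\,\frac{d\phi}{2\pi}\,\varpi(ds)$. The total mass of $\varpi$ is at least $(1-2\kappa)\gamma h$, and it gives each unit interval at most $M(1,1)$.

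Take $n$ independent layers, and raise the levels of layer $j=0,\dots,n-1$ by $jh$. An atom of original index $a$ in layer $j$ gets priority $jh+a/N_0$. Each atom defines a bin in the cell that contains it. The counts in (i) are immediate. Property (ii) holds because a unit square meets only one period of each layer.

For the sum in (iii), consider first the layer of $b$. With $f$ in place of $\bar f$, the period containing $b$ contributes at most $1$. The other periods contribute at most $C_h\ell^{-(\alpha-2)/2}\le\kappa$. For level differences at most $h$, the function $\ln f$ is Lipschitz in the positions and angles. So for large $q$, passing to $\bar f$ costs a factor of at most $1+\kappa$.

Atoms of lower layers lie at least $\sqrt h$ levels below $b$. At level difference $\Delta$, the integral of $\bar f$ over the position of the lower atom is at most $C(e^{-\Delta}+q^{-2})$, with $C$ independent of $h,\ell,q$. Given the layer of $b$, the lower layers therefore contribute to (iii) a mean of at most

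$$C\big(e^{-\sqrt h}+q^{-2}\ln q\big)\le\kappa^2.$$

Simultaneously delete all bins for which this contribution exceeds $\kappa$. The remaining bins satisfy (iii), since $(1+\kappa)^2+\kappa\le1+\eta$.

By Markov's inequality, each bin is deleted with conditional probability at most $\kappa$. Each layer thus leaves an expected mass of at least $(1-3\kappa)\gamma h/q^3$ in each cell. These masses are bounded, and each depends on a bounded number of consecutive layers. There are finitely many cells modulo the period. By Chebyshev's inequality, for large $n$ some realization satisfies the mass bound in (i) in every cell. ∎

*The policy.* Fix a small $\eta$, and set

$$L=(1+10\eta)L_0,\quad n=\Big\lfloor\frac{\min\{S,(1-\eta)L\}}h\Big\rfloor,\quad\Delta_0=12\ln\lambda,\quad q_1=\lceil\ln\lambda\rceil .$$

Then $n\to\infty$. By (9), $(1+10\eta-o(1))G\le\gamma Lnh\le CG$.

Split each cell by position into $q_1^2$ equal *subcells*. In each subcell of its cell, bin $b$ offers

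$$\big\lfloor(1-3\eta)m_bL/(pq_1^2)\big\rfloor$$

places. The links of a subcell fill its places in random order. A link placed in bin $b$ gets level $\Delta_0+s_b$ and priority $\Delta_0+u_b\le L$. Links that find no place are *surplus*. A uniform shift of the whole pattern makes this rule stationary.

The number of links in a subcell is Poisson with mean $\bar n=\lambda/(q^3q_1^2)$. Since $L/(pq_1^2)\to\infty$, the loss from rounding is negligible. By (i), each subcell has at least $(1+\eta)\bar n$ places. The typical link is therefore surplus with probability $o(1)$.

Call a link *crowded* if another transmitter lies within $\lambda^{-5}$ of its receiver. This also has probability $o(1)$. Switch off all surplus and crowded links. The policy has range at most $nh\le S$.

*The remaining links form an $(L,1)$-ladder.* By (ii), a unit square has at most $CLnh/p\le C\lambda$ places. So (L1) holds with $C_0=h$, and (L2) is vacuous.

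For a remaining link $i$, every other transmitter is at distance at least $\lambda^{-5}$ from $y_i$. By (5), the links at least $\Delta_0$ levels below $i$ contribute to $\sum_jg_{ij}$ at most

$$C\lambda^2\lambda^{5\alpha}e^{-\alpha\Delta_0/2}=C\lambda^{2-\alpha}=o(1). \tag{18}$$

Also $\nu_i=o(1)$. This proves (L4).

For (L3), split the links of priority at most $u_i$ by their level difference $\Delta=s_i-s_j$.

- By (iii), those with $\Delta\le3\ln q$ contribute at most $(1+o(1))(1-3\eta)(1+\eta)L$.
- Let $3\ln q<\Delta<\Delta_0$. By (ii), a grid square of side $1/(qq_1)$ holds at most $CL/(pq_1^2)$ links per unit of level. By (5) and (6), each unit of level contributes at most $CL(q_1^{-2}+q^2e^{-\Delta})$. The total is at most $o(L)+C\eta^2L$, with $C$ independent of $\eta$.
- Those with $\Delta\ge\Delta_0$ are covered by (18).

For small $\eta$ the sum is at most $L$, which proves (L3).

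By Theorem 1, the typical link has $\ln A_0\le(1+10\eta)^2L_0+O(1)$ with probability tending to one. For a given $\varepsilon$, first switch off each link independently with probability $\varepsilon'<\varepsilon$. Then apply the construction to the remaining Poisson process, of density $(1-\varepsilon')\lambda$. This gives

$$\ln A^*_\varepsilon(S)\le(1+10\eta)^2L_{\varepsilon'}+O(1).$$

Let $\eta\to0$ and $\varepsilon'\uparrow\varepsilon$. ∎

### F. Proof of Theorem 3

Markov's inequality gives $A^*_{\rm L}\ge\varepsilon A^*_\varepsilon(\infty)$. The lower bound follows from Theorem 2 on letting $\varepsilon\to0$.

For the upper bound, use the construction of Appendix E with $S=\infty$, so that $L=(1+10\eta)\sqrt{G/\gamma}=O(\sqrt\lambda)$. Now no link may be switched off.

*Step 1: powers for the remaining links.* Divide the plane into *regions*, which are squares whose side is the least multiple of $\ell$ above $e^{L\ln^4\lambda}$. Take the common shift of all the grids to be uniform over a region. Put

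$$N_1=\lceil\lambda\ln\lambda\rceil,\qquad\tau=p\ln^2\lambda/L.$$

Order the surplus links of each region at random. For $j\le N_1$, give the $j$-th one the level and priority $L+j\tau$, and call it *tall*.

All further surplus links are *reserve* links. So are all crowded links, which give up any level assigned earlier. If a unit square holds $m$ reserve links, each of them gets power $P_{\rm tx}/m$.

*Step 2: the non-reserve links form an $(L,1)$-ladder.* The highest priority is $L+N_1\tau=O(L\ln^3\lambda)$, and a region has at most $N_1$ tall links. So (L1) and (L2) hold.

The reserve links have total power at most $P_{\rm tx}$ per unit square, and every ladder level is at least $\Delta_0$. The estimate (18) therefore covers the reserve links as well, and (L4) holds.

Condition (L3) is unchanged for links placed in bins. For a tall link, (18) covers all links at least $\Delta_0$ levels lower, and these include all links placed in bins. There remain at most $1+\Delta_0/\tau$ levels, each with at most one link per region. By (5) and (6), they contribute at most $Cp(1+\Delta_0/\tau)=o(L)$.

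*Step 3: the typical link.* Take $\xi$ as in Theorem 1. If link $0$ is in the ladder, then $A_0\le C/\xi$.

Let $n_0$ be the number of reserve links within distance $r+4$ of $X_0$, and suppose that link $0$ is one of them. Then $P_{\rm tx}/P_0\le n_0$, so $\nu_0+e^{-s_0}\le Cn_0$. The nearby reserve links contribute at most $Cn_0$ to $\sum_jg_{0j}$. The other reserve links contribute at most $CP_{\rm tx}/P_0\le Cn_0$, by (5) and the bound on their power per unit square. By (8) and Lemma 2(c), in all cases

$$A_0\le C/\xi+Cp^{-1}e^{Cn_0}. \tag{19}$$

It remains to show that $\mathbb E^0e^{Cn_0}=O(1)$.

Let $U$ be the number of surplus links in a subcell. The Poisson generating function gives

$$\mathbb E(1+\eta)^U\le1+\exp\big(\bar n[\eta-(1+\eta)\ln(1+\eta)]\big)=1+e^{-c\bar n}.$$

A region has $e^{O(\sqrt\lambda\ln^4\lambda)}$ independent subcells, and $\bar n\ge c\lambda/\ln^2\lambda$. The product of these expectations over a region is therefore at most $2$. Hence a region has at least $N_1$ surplus links with probability at most $2(1+\eta)^{-N_1}$. Adding the typical link raises the surplus by at most one.

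Let $N\ge n_0$ be the number of links within distance $2r+5$ of $X_0$. Let $\mathcal B$ be the event that $N>\lambda^2$, or that one of the at most four regions meeting this disc has more than $N_1$ surplus links. Then $\mathbb P^0(\mathcal B)\le Ce^{-c\lambda\ln\lambda}$, while $\mathbb E^0e^{2CN}=e^{O(\lambda)}$. By the Cauchy–Schwarz inequality, $\mathbb E^0[e^{Cn_0};\mathcal B]\to0$.

Outside $\mathcal B$, every link counted by $n_0$ is crowded. Condition on transmitter positions with $N\le\lambda^2$. The angles are independent, so the links within distance $r+4$ of $X_0$ are crowded independently, each with probability at most $CN\lambda^{-5}\le C\lambda^{-3}$. Hence

$$\mathbb E^0[e^{Cn_0};\mathcal B^c]\le(1+C\lambda^{-3})^{\lambda^2}=O(1).$$

By (19), $\ln A^*_{\rm L}\le(1+10\eta)^2\sqrt{G/\gamma}+O(1)$. Let $\eta\to0$. The last claim of the theorem follows from Lemma 3. ∎

### G. Proof of Corollary 1

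Put $m=\lceil\sqrt G\rceil$ and $\rho=e^{\alpha m/(\alpha-2)}$, and place $X_0$ at the origin. Let

$$\mathcal L=\{i:\|X_i\|\le s_i\rho\},\qquad u_i=s_i.$$

Then $0\in\mathcal L$. Let $T_i$ be the sum of $g_{ij}$ over all links $j$ with $s_j\le s_i$ or $\|X_j-X_i\|\ge\rho$.

If $i\in\mathcal L$, $j\notin\mathcal L$ and $s_j>s_i$, then $\|X_j-X_i\|\ge\rho$. So the left sides of (L3) and (L4) are at most $T_i$ and $\nu_i+T_i$, respectively.

The links of each level form a Poisson process of density $\lambda/m$. By (5) and the generating functional, a link at a given position satisfies

$$\ln\mathbb Ee^{T_i}\le C+\frac{CG}m\sum_{\Delta\ge0}e^{-\Delta}+C\lambda e^{\alpha m/2}\rho^{2-\alpha}\le Cm .$$

The first constant accounts for the added link at the origin.

The disc of radius $m\rho$ meets $e^{O(m)}$ unit squares and holds $e^{O(m)}$ links on average. Take $L=C_1m$ with $C_1$ large. By the Campbell–Mecke formula and Markov's inequality, with probability tending to one every link in the disc has $T_i\le L$. With probability tending to one, each of these unit squares also holds at most $\lambda^2$ links.

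On these events $\mathcal L$ is an $(L,2L)$-ladder, with $\eta=1/10$ and $C_0=0$. Theorem 1 with $\xi=e^{-4L}$ gives $A_0\le Ce^{4L}=e^{O(\sqrt G)}$. ∎
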